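\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Conditional correlations on quantile sets of fixed size]{A note on characterising independence by conditional correlations on quantile sets of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two random variables are independent exactly when they are uncorrelated on every quantile set, and the known proofs of this fact use arbitrarily small sets. We show that two fixed side lengths on the quantile scale are enough, and that one is not. The lengths $h$ and $2h$ characterise independence among all pairs with continuous margins if and only if $1/8<h\leq 1/3$; under full support, the condition becomes $h\leq 1/3$. For $1/8<h\leq 1/3$, the largest conditional rank correlation on these sets is at least a constant multiple of the uniform distance between the copula and the product copula. For almost every finite set of lengths, however large, such a bound is false. For three or more variables with continuous margins and full support, commensurable lengths never suffice, while three suitable lengths do.
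\end{abstract}

\maketitle

\section{Introduction}

Zero correlation does not imply independence, and a natural response is to compute the correlation locally. For a smooth positive density, the rescaled correlation on a shrinking window leads to the local dependence function, which vanishes identically only under independence, see \cite{HolWan1987} and \cite{Jon1996}. \cite{JawJelPit2024} proved that, under absolute continuity, full support and further regularity conditions, random variables are independent if and only if they are uncorrelated on every quantile set. \cite{Tar2024} removed these conditions for rectangles and showed that, for integrable variables, tail quadrants may be used instead. Both papers also treat random vectors of any dimension.

All these characterisations involve conditioning sets of arbitrarily small probability. The estimation theory in \cite{PacJelPitWyl2024}, on the other hand, concerns a set of fixed size, which retains a fixed share of the sample. This raises the question of how far the characterisation can be improved when the sets may move but may not shrink.

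In this note we fix a set $H\subset(0,1)$ and admit only the quantile splits $p<q$ with $q-p\in H$. Our main result, Theorem~\ref{th:main}, shows that for two variables the least possible number of lengths is two, and finds all $h$ for which $H=\{h,2h\}$ works. For instance, two variables with continuous margins are independent as soon as they are uncorrelated whenever each of them is restricted to an interval containing one third or two thirds of its distribution. No density, moment or support condition is needed. Theorem~\ref{th:bound} adds a lower bound of optimal order on the rank scale. Theorem~\ref{th:multi} shows that the answer changes in dimension $n\geq 3$, where incommensurable lengths become necessary.

The closest results on windows of fixed size that we know are linear and belong to the theory of the Pompeiu problem, see \cite{Zal1980} for a survey. In particular, by the three squares theorem of \cite{BerTay1977}, a continuous function on the plane is determined by its integrals over all axis-parallel squares of three given sizes if and only if the sizes are pairwise incommensurable. Our problem is quadratic in the unknown distribution and, because the margins are arbitrary, it is not translation invariant. We therefore replace Fourier analysis with a sign argument. When a window with zero covariance slides, the regression residuals at its two ends must have opposite signs, and three non-zero numbers cannot have pairwise opposite signs. Some arithmetic relation between the lengths is unavoidable here: without one, the lower bound fails for any finite number of lengths, see Example~\ref{ex:generic}.

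The note has three further sections. Section~\ref{S:prel} fixes the notation. Section~\ref{S:main} contains the main theorem, the lower bound and the multivariate extension. Section~\ref{S:examp} contains the four constructions which show the limits of these results.

\section{Preliminaries}\label{S:prel}

Let $(X,Y)$ be a random vector with \emph{continuous margins}, i.e. with continuous marginal distribution functions $F_X$ and $F_Y$. The quantile functions $Q_X$ and $Q_Y$ are then strictly increasing on $(0,1)$, possibly with jumps. The variables $U:=F_X(X)$ and $V:=F_Y(Y)$ are uniform, and $X=Q_X(U)$, $Y=Q_Y(V)$ almost surely. We write $C$ for the copula of $(X,Y)$, that is, the distribution function of $(U,V)$, and we set $\Pi(u,v):=uv$. The supremum norm is denoted by $\|\cdot\|$ and the Lebesgue measure by $|\cdot|$. Copulas are uniformly Lipschitz and form a compact set in the supremum norm; see \cite{Nel2006} for background.

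A \emph{window} is an interval $[p,q]$ with $0<p<q<1$. Two windows $I=[p_1,q_1]$ and $J=[p_2,q_2]$ define the \emph{quantile set}
\[
A:=\{Q_X(p_1)\leq X\leq Q_X(q_1)\}\cap\{Q_Y(p_2)\leq Y\leq Q_Y(q_2)\},
\]
which equals $\{U\in I,\,V\in J\}$ almost surely. We say that $(X,Y)$ has \emph{full support} if every quantile set has positive probability. If $\bP[A]>0$, then $\Cov_A$ and $\Cor_A$ denote the covariance and the correlation under $\bP[\,\cdot\,|A]$. Both are well defined, since on $A$ the variables are bounded and have no atoms. If $\bP[A]=0$, we set both to zero. In either case,
\begin{equation}\label{eq:det}
\bP^2[A]\Cov_A[X,Y]=\det\begin{pmatrix}\bP[A]&\bE[Y1_A]\\ \bE[X1_A]&\bE[XY1_A]\end{pmatrix}.
\end{equation}

Given $H\subset(0,1)$, an \emph{$H$-window} is a window whose length belongs to $H$, and an \emph{$H$-quantile set} is a quantile set defined by $H$-windows. We call $X$ and $Y$ \emph{$H$-uncorrelated} if $\Cor_A[X,Y]=0$ for every $H$-quantile set $A$. Independent variables remain independent on every quantile set of positive probability, so they are $H$-uncorrelated. We say that $H$ \emph{characterises independence} in a class of random vectors if the converse holds in this class.

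For a finite measure $\mu$ on $(0,1)$, a window $I$ and locally bounded Borel functions $Q$ and $g$, we put
\[
\Delta^\mu_I(Q,g):=\mu(I)\int_I Qg\,d\mu-\int_I Q\,d\mu\int_I g\,d\mu ,
\]
and we omit the superscript for the Lebesgue measure. If $C$ has a density of the form $1+g(u)\tilde g(v)$, then the matrix in \eqref{eq:det} is a product of two $2\times2$ matrices, one for each coordinate. Taking determinants gives
\begin{equation}\label{eq:ranktwo}
\bP^2[A]\Cov_A[X,Y]=\Delta_I(Q_X,g)\,\Delta_J(Q_Y,\tilde g).
\end{equation}

\section{Main result}\label{S:main}

We begin with the case of two variables.

\begin{theorem}\label{th:main}
Let $0<h<1/2$.
\begin{enumerate}
\item[(a)] The set $\{h,2h\}$ characterises independence among all vectors $(X,Y)$ with continuous margins if and only if $1/8<h\leq1/3$.
\item[(b)] The set $\{h,2h\}$ characterises independence among all vectors $(X,Y)$ with continuous margins and full support if and only if $h\leq 1/3$.
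\item[(c)] No one-element subset of $(0,1)$ characterises independence, even among vectors with standard normal margins and a positive continuous copula density.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) and the necessity of $h\leq1/3$ follow from Example~\ref{ex:long}. The necessity of $h>1/8$ in (a) follows from Example~\ref{ex:short}. We prove sufficiency in four steps. For later use, we take any $a,b\in(0,1/3]$ and set
\[
s:=a+b,\qquad H:=\{a,b,s\};
\]
the theorem corresponds to $a=b=h$.

\medskip
\noindent\textbf{Step 1.} \emph{Let $\mu$ be a finite non-atomic measure on $(0,1)$, let $Q\colon(0,1)\to\mathbb R$ be strictly increasing, and let $g$ be a bounded Borel function. If $\Delta_I^\mu(Q,g)=0$ for every $H$-window $I$, then $g$ is $\mu$-a.e. constant on each window of length $s$.}

\smallskip
If $\mu(I)>0$, let $\bar Q_I$ and $\bar g_I$ denote the $\mu$-means of $Q$ and $g$ on $I$. Put $t_0:=0$, $t_1:=a$, $t_2:=s$. For $p\in P:=(0,1-s)$, consider the three $H$-windows
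\[
I^{jk}_p:=[p+t_j,\,p+t_k],\qquad 0\leq j<k\leq2 .
\]
Write $W_p:=I_p^{02}$, and on the open set $O:=\{p\in P:\mu(W_p)>0\}$ define $m(p):=\bar g_{W_p}$.

Suppose that $L:=I_p^{01}$ and $R:=I_p^{12}$ both have positive measure. The covariance of $Q$ and $g$ vanishes on $L$, on $R$ and on their union. Hence the law of total covariance gives $(\bar Q_R-\bar Q_L)(\bar g_R-\bar g_L)=0$. Since $\bar Q_R>\bar Q_L$, we get $\bar g_L=\bar g_R=m(p)$. If exactly one of $L$ and $R$ is null, the mean of $g$ on the other is trivially $m(p)$. Thus,
\begin{equation}\label{eq:means}
\bar g_{I_p^{jk}}=m(p)\quad\text{whenever }\mu(I_p^{jk})>0 .
\end{equation}

Next, we let the windows slide. Define measures on $P$ by $\mu_k(E):=\mu(E+t_k)$ and $\lambda:=\mu_0+\mu_1+\mu_2$. Let $f_k:=d\mu_k/d\lambda$, and set
\[
e_k(p):=\big(g(p+t_k)-m(p)\big)f_k(p),\qquad p\in O,\quad k=0,1,2 .
\]
Fix $j<k$ and abbreviate $I:=I^{jk}_p$. For a locally bounded Borel function $\varphi$, the map $p\mapsto\int_I\varphi\,d\mu$ is continuous and of locally bounded variation, with differential
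\[
\big(\varphi(p+t_k)f_k(p)-\varphi(p+t_j)f_j(p)\big)\,\lambda(dp).
\]
We apply the product rule to the identity $\Delta^\mu_I(Q,g)=0$ on the open set $\{p:\mu(I)>0\}$. Using $\int_IQg\,d\mu=\mu(I)\bar Q_I\bar g_I$ and \eqref{eq:means}, and dividing by $\mu(I)$, we get
\[
\big(Q(p+t_k)-\bar Q_I\big)\,e_k(p)+\big(\bar Q_I-Q(p+t_j)\big)\,e_j(p)=0
\]
for $\lambda$-a.e. $p$ in this set. Both coefficients are strictly positive, because $Q$ is strictly increasing and $\mu$ has no atoms. Therefore,
\begin{equation}\label{eq:signs}
\sgn e_j(p)=-\sgn e_k(p).
\end{equation}

To handle null windows, call $x$ \emph{two-sided} if $\mu$ charges every left and every right neighbourhood of $x$. Any other point lies in the closure of one of the countably many components of the complement of the support of $\mu$. Hence $\mu$-a.e. point is two-sided. A window containing a two-sided point has positive measure. Consequently, $\lambda(P\setminus O)=0$, and $f_j=f_k=0$ holds $\lambda$-a.e. on $\{p:\mu(I^{jk}_p)=0\}$.

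It follows that \eqref{eq:signs} holds $\lambda$-a.e. on $O$ for all three pairs $j<k$. This gives
\[
\sgn e_0=-\sgn e_1=\sgn e_2=-\sgn e_0,
\]
so $e_0=e_1=e_2=0$ $\lambda$-a.e. In particular, $g(p+t_k)=m(p)$ for $\mu_k$-a.e. $p$. Moreover, the quotient rule yields $dm=\mu(W_p)^{-1}(e_2-e_0)\,d\lambda=0$, so $m$ is locally constant on $O$.

Since $a,b\leq1/3$, the intervals $P+t_k$, namely $(0,1-s)$, $(a,1-b)$ and $(s,1)$, cover $(0,1)$ up to at most two points. Thus $\mu$-a.e. $x$ is two-sided and satisfies $g(x)=m(p')$ for some $p'$ with $x\in W_{p'}$. For such $x$, the set $\{p\in P:x\in W_p\}$ is an interval contained in $O$, so $m$ is constant on it. Hence $g(x)=m(p)$ whenever $x\in W_p$, which completes Step 1.

\medskip
\noindent\textbf{Step 2.} \emph{Let $\nu$ be a finite measure on $[0,1]^2$ with non-atomic margins, and let $Q_1,Q_2$ be strictly increasing on $(0,1)$. Suppose that $Q_1(u)$ and $Q_2(v)$ are uncorrelated under the normalised restriction of $\nu$ to every non-null product of two $H$-windows. Then the restriction of $\nu$ to any square $W\times W'\subset[0,1]^2$ of side $s$ is a product measure, possibly zero.}

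\smallskip
Fix an $H$-window $J$. Let $\mu(E):=\nu(E\times J)$, and let $g$ be the bounded density of $E\mapsto\int_{E\times J}Q_2(v)\,d\nu$ with respect to $\mu$. By assumption, Step 1 applies to $\mu$, $Q_1$ and $g$. Thus, for every window $W$ of length $s$ and every interval $E\subset W$,
\begin{equation}\label{eq:half}
\nu(W\times J)\int_{E\times J}Q_2(v)\,d\nu=\nu(E\times J)\int_{W\times J}Q_2(v)\,d\nu .
\end{equation}
Now fix $W$ and $E$. Let $\tilde\mu(F):=\nu(W\times F)$, and let $\tilde g$ be the density of $F\mapsto\nu(E\times F)$ with respect to $\tilde\mu$, so that $0\leq\tilde g\leq1$. Equation \eqref{eq:half} says that $\Delta_J^{\tilde\mu}(Q_2,\tilde g)=0$ for every $H$-window $J$. By Step 1 again, $\tilde g$ is $\tilde\mu$-a.e. constant on each window $W'$ of length $s$. Hence, for all intervals $E\subset W$ and $F\subset W'$,
\[
\nu(W\times W')\,\nu(E\times F)=\nu(E\times W')\,\nu(W\times F).
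\]
Both sides are continuous in the endpoints of the intervals, so the identity extends to squares touching the boundary of $[0,1]^2$.

\medskip
\noindent\textbf{Step 3.} \emph{If the measure $\nu$ from Step 2 charges every non-degenerate rectangle, then it is a product measure.}

\smallskip
Divide $[0,1]^2$ into $N^2$ equal squares, where $N\geq2/s$. The matrix of their masses has positive entries. By Step 2, all its $2\times2$ minors formed from adjacent rows and columns vanish. Hence it has rank one, and we let $N\to\infty$. Taking the law of $(U,V)$ for $\nu$, we obtain the sufficiency in (b).

\medskip
\noindent\textbf{Step 4.} \emph{If the measure $\nu$ from Step 2 has uniform margins and $s>1/4$, then its support is $[0,1]^2$.}

\smallskip
Let $S$ be the support of $\nu$; both its projections equal $[0,1]$. Call $(x,y),(x',y')\in S$ \emph{adjacent} if $|x-x'|<s$ and $|y-y'|<s$. Such points lie in the interior, relative to $[0,1]^2$, of a square of side $s$. Hence, by Step 2, $(x,y')$ and $(x',y)$ belong to $S$ as well.

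Divide $S$ into \emph{classes} of points linked by chains of adjacent points. For a chain $(x_i,y_i)$, $i=0,\ldots,N$, induction on $|i-j|$ shows that $(x_i,y_j)\in S$ for all $i,j$. Indeed, for $i<j$ we use the adjacent points $(x_i,y_{j-1})$ and $(x_{i+1},y_j)$, and the case $i>j$ is symmetric. Thus every class is a product of two compact sets, each having all gaps shorter than $s$. For a class $K$, let $I_K\times J_K$ be its convex hull. By the product structure and the bound on the gaps, distinct classes satisfy
\begin{equation}\label{eq:sep}
\dist(I_K,I_{K'})\geq s\quad\text{or}\quad\dist(J_K,J_{K'})\geq s .
\end{equation}
If there is only one class, then $S=[0,1]^2$. Suppose that there are at least two.

Fix a class with hull $I\times J$, and let $I^s$ and $J^s$ be the open $s$-neighbourhoods of $I$ and $J$ in $[0,1]$. By \eqref{eq:sep}, the sets $(I^s\setminus I)\times J^s$ and $I^s\times(J^s\setminus J)$ are $\nu$-null. As the margins are uniform, we get
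\begin{equation}\label{eq:hall}
|I^s\setminus I|+|J^s|\leq1,\qquad |I^s|+|J^s\setminus J|\leq1 .
\end{equation}
If $|I^s\setminus I|<s$, then $I^s=[0,1]$. In that case \eqref{eq:hall} gives first $J=[0,1]$ and then $I=[0,1]$, which leaves no room for a second class. So $|I^s\setminus I|\geq s$, and likewise $|J^s\setminus J|\geq s$. By \eqref{eq:hall}, both $|I^s|$ and $|J^s|$ are at most $1-s$.

Call the class \emph{left} if $\min I<s$, \emph{right} if $\max I>1-s$, \emph{lower} if $\min J<s$, and \emph{upper} if $\max J>1-s$. The following facts hold, and so do their versions with the coordinates exchanged.
\begin{enumerate}
\item[(i)] A left class has $I\subset[0,1-2s]$ and a right class has $I\subset[2s,1]$. This follows from $|I^s|\leq1-s$.
\item[(ii)] A class which is neither left nor right has $|I|\leq1-3s$. Moreover, it is either lower with $J\subset[0,1-3s]$, or upper with $J\subset[3s,1]$. Indeed, here $|I^s\setminus I|=2s$, so \eqref{eq:hall} gives $|J^s|\leq1-2s<2s$.
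\item[(iii)] Two distinct lower classes, or two distinct upper classes, satisfy $\dist(I_K,I_{K'})\geq s$. This follows from \eqref{eq:sep}.
\end{enumerate}
Choose classes $B$ and $L$ with $1/2\in I_B$ and $1/2\in J_L$. By (i), $B$ is neither left nor right, and $L$ is neither lower nor upper. By (ii), we have $s\leq1/3$ and, after reflecting the coordinates if necessary, $B$ is lower and $L$ is left. Put
\[
M:=(1/2-s,\,1/2+s)\subset(1-3s,\,3s).
\]
Since $2|M|=4s>1$, the square $M\times M$ has positive measure, so it meets some class $K$. By (ii), $K$ is left or right, and it is also lower or upper. In particular, $K\neq B$ and $K\neq L$. By (iii), $K$ is neither lower nor left, so it is upper and right. Hence $\alpha:=\min I_K$ satisfies $2s\leq\alpha<1/2+s$.

The interval $(\alpha-s,\alpha)$ contains $1/2$ and is contained in $M$. It is longer than $I_B$, because $s>1-3s$. Pick a point $x\notin I_B$ in this interval, and a class $K'$ with $x\in I_{K'}$. Then $K'$ differs from $B$ and from $K$, while $I_{K'}$ is at distance less than $s$ from both $I_B$ and $I_K$. By (iii), $K'$ is neither lower nor upper. By (ii), $I_{K'}$ is then disjoint from $M$, which contradicts $x\in M$.

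This completes Step 4. Since $s=2h>1/4$ for $h>1/8$, Steps 2--4 give the sufficiency in (a).
\end{proof}

\begin{remark}[Local and global independence]
Remark 3 in \cite{JawJelPit2024} states that, under the assumptions of that paper, zero correlation on all sufficiently small quantile sets implies independence. Steps 3 and 4, together with Example~\ref{ex:short}, show what remains of this without full support. Conditional independence on all quantile squares of side $s$ implies independence, for all vectors with continuous margins, if and only if $s>1/4$.
\end{remark}

\begin{remark}[Number of shapes]
Theorem~\ref{th:main} uses four shapes: $h\times h$, $h\times2h$, $2h\times h$ and $2h\times2h$. Example~\ref{ex:long} shows that none of them can be dropped, and that no two rectangular shapes of any sizes suffice. We do not know whether some other three shapes suffice.
\end{remark}

We now turn to the size of the correlations. We work on the rank scale and consider $\Cor_A[U,V]$, the conditional Spearman coefficient in the sense of Remark 2 in \cite{JawJelPit2024}. To discount sets of small probability, we define
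\[
\Psi_h(C):=\sup_A\ \bP^2[A]\,\big|\Cov_A[U,V]\big|,
\]
where $A$ runs over the $\{h,2h\}$-quantile sets. Clearly, $\sup_A|\Cor_A[U,V]|\geq\Psi_h(C)$.

\begin{theorem}\label{th:bound}
For every $h\in(1/8,1/3]$ there is $\kappa_h>0$ such that every bivariate copula $C$ satisfies
\[
\kappa_h\|C-\Pi\|\leq\Psi_h(C)\leq16\,\|C-\Pi\| .
\]
\end{theorem}

\begin{proof}
Below, $I$ and $J$ run over the closed subintervals of $[0,1]$ of length $h$ or $2h$. By continuity, including the intervals which touch the boundary does not change any supremum. For $I=[p,q]$, define two linear functionals of norm at most $2$ by
\[
\delta_I\varphi:=\varphi(q)-\varphi(p),\qquad \tau_I\varphi:=\frac{|I|}{2}\big(\varphi(p)+\varphi(q)\big)-\int_I\varphi(x)\,dx .
\]
For $\varphi=1_{[u,1]}$, their values are $1_{(p,q]}(u)$ and $\big(u-\frac{p+q}2\big)1_{(p,q]}(u)$. We apply \eqref{eq:det} to $U$ and $V$ centred at the midpoints of $I$ and $J$. By Fubini's theorem,
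\begin{equation}\label{eq:functional}
\bP^2[A]\Cov_A[U,V]=\det\begin{pmatrix}(\delta_I\otimes\delta_J)C&(\delta_I\otimes\tau_J)C\\ (\tau_I\otimes\delta_J)C&(\tau_I\otimes\tau_J)C\end{pmatrix}.
\end{equation}
The entries are bounded by $1$ and are $4$-Lipschitz in $C$. Hence $\Psi_h$ is $16$-Lipschitz, and the upper bound follows from $\Psi_h(\Pi)=0$.

For the lower bound, we first show that there is $k<\infty$ such that
\begin{equation}\label{eq:linear}
\|\varphi\|\leq k\sup_I|\tau_I\varphi|
\end{equation}
for all continuous $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. The sum of the values of $\varphi$ at the endpoints of $I$ equals $\frac2{|I|}(\tau_I\varphi+\int_I\varphi)$. For $p\in[0,1-2h]$, each of the numbers $\varphi(p)$, $\varphi(p+h)$, $\varphi(p+2h)$ is a combination of their three pairwise sums with coefficients $\pm1/2$. The points $p$, $p+h$, $p+2h$ cover $[0,1]$, so
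\begin{equation}\label{eq:apriori}
\|\varphi\|\leq\frac3h\Big(\sup_I|\tau_I\varphi|+\sup_I\Big|\int_I\varphi\Big|\Big).
\end{equation}

We remove the last term by a standard compactness argument. If \eqref{eq:linear} fails, there are functions $\varphi_j$ as above with $\|\varphi_j\|=1$ and $\sup_I|\tau_I\varphi_j|\to0$. By the Arzel\`a--Ascoli theorem, we may assume that their primitives converge uniformly. Applying \eqref{eq:apriori} to differences, we see that $\varphi_j$ converges uniformly to some $\varphi$. The limit satisfies $\|\varphi\|=1$ and $\tau_I\varphi=0$ for all $I$. The combinations above now express $\varphi$ through its moving integrals, so $\varphi$ is Lipschitz. Also, $\Delta_I(\mathrm{id},\varphi')=|I|\,\tau_I\varphi=0$. By Step 1 in the proof of Theorem~\ref{th:main}, $\varphi'$ is a.e. constant. Thus $\varphi=0$, a contradiction.

Now let $D:=C-\Pi$. This function vanishes on the boundary of the unit square. Applying \eqref{eq:linear} in each variable, we get $\|D\|\leq k^2\sup_{I,J}|(\tau_I\otimes\tau_J)D|$. Since $\delta_I\,\mathrm{id}=|I|$ and $\tau_I\,\mathrm{id}=0$, the determinant in \eqref{eq:functional} differs from $|I||J|\,(\tau_I\otimes\tau_J)D$ by at most $32\|D\|^2$. Therefore,
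\[
\Psi_h(C)\geq h^2k^{-2}\|D\|-32\|D\|^2 .
\]
This gives the required bound when $\|D\|\leq\varepsilon:=h^2/(64k^2)$. On the compact set of copulas with $\|D\|\geq\varepsilon$, the function $\Psi_h(C)/\|D\|$ is continuous. It is positive by Theorem~\ref{th:main}(a), and so it is bounded away from zero.
\end{proof}

\begin{remark}[Statistical interpretation]
Theorem~\ref{th:bound} says that $\Psi_h$ is equivalent to the supremum measure of dependence of \cite{SchWol1981}. Since $\Psi_h$ is Lipschitz, any copula-valued estimator with uniform error $O_{\bP}(N^{-1/2})$ in the sample size $N$ estimates $\Psi_h(C)$ at the same rate, and $h$ need not tend to zero. The proof does not give a numerical value of $\kappa_h$.
\end{remark}

Finally, consider a vector $X=(X_1,\ldots,X_n)$ with continuous margins, and let $U_i:=F_{X_i}(X_i)$. Quantile sets are now the events $A=\bigcap_{i=1}^n\{U_i\in I_i\}$, where $I_1,\ldots,I_n$ are windows. Full support and $H$-quantile sets are defined as before. We call $X$ $H$-uncorrelated if its conditional correlation matrix is the identity on every $H$-quantile set of positive probability. Independence means joint independence of the margins.

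\begin{theorem}\label{th:multi}
Let $n\geq3$, and consider the class of $n$-dimensional vectors with continuous margins and full support.
\begin{enumerate}
\item[(a)] No finite set of pairwise commensurable lengths characterises independence in this class.
\item[(b)] For $a,b\in(0,1/3]$, the set $H=\{a,b,a+b\}$ characterises independence in this class if and only if $a/b$ is irrational.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a), and hence the necessity in (b), follows from Example~\ref{ex:multi}. Let $a/b$ be irrational and let $X$ be $H$-uncorrelated. Fix $i\neq j$ and $H$-windows $I_l$ for $l\neq i,j$. Steps 2 and 3 in the proof of Theorem~\ref{th:main} apply to the measure
\[
\nu(E\times F):=\bP[U_i\in E,\ U_j\in F,\ U_l\in I_l\text{ for all }l\neq i,j],
\]
so $\nu$ is a product measure.

Put $\Phi(\varphi_1,\ldots,\varphi_n):=\bE\big[\prod_{l}\varphi_l(U_l)\big]$. On indicators of $H$-windows, $\Phi$ is positive. By the previous paragraph, the mixed differences of $\log\Phi$ in any two arguments vanish there. Thus $\log\Phi$ is a sum of functions of single arguments. Fixing the indicator $\chi$ of one $H$-window, we can write this as
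\begin{equation}\label{eq:rankone}
\Phi(\varphi_1,\ldots,\varphi_n)\,\Phi(\chi,\ldots,\chi)^{n-1}=\prod_{l=1}^n\Phi(\chi,\ldots,\chi,\varphi_l,\chi,\ldots,\chi),
\end{equation}
with $\varphi_l$ in the $l$th position. Both sides are linear in each $\varphi_l$ and continuous under bounded a.e. convergence.

Call $x,y\in(0,1)$ \emph{linked} if one can pass from $x$ to $y$ by steps $\pm a$ and $\pm b$ without leaving $(0,1)$. If $x<y$ are linked, then $1_{[x,y]}$ is a.e. a linear combination of indicators of $H$-windows. Fix a half-open interval $W\subset(0,1)$ of length $a+b$. On $W$, the steps $+a$ and $-b$ define an irrational rotation, whose orbits are dense in $W$. Also, every point of $(0,1)$ can be moved into $W$ by steps $\pm a$. Hence the points linked to any given $x$ are dense in $(0,1)$.

It follows that \eqref{eq:rankone} holds for indicators of arbitrary intervals. So the law of $(U_1,\ldots,U_n)$ is a product measure, as required.
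\end{proof}

\begin{remark}[Number of lengths]
For every $n\geq3$, three lengths suffice in the class considered in Theorem~\ref{th:multi}. One does not, by part (a). We do not know whether some pair of incommensurable lengths suffices.
\end{remark}

\section{Examples}\label{S:examp}

Examples~\ref{ex:long} and~\ref{ex:short} give the two thresholds in Theorem~\ref{th:main}. Example~\ref{ex:generic} shows what happens when there is no suitable relation between the lengths, and Example~\ref{ex:multi} concerns higher dimensions.

\begin{example}[One length, or two long ones]\label{ex:long}
Let $0<a<b<1$ with $a+b>1$, and let $Q$ be continuous and strictly increasing on $(0,1)$. We construct a continuous function $g\neq0$, compactly supported in $(0,1)$, such that
\begin{equation}\label{eq:kernel}
\int_0^1g=0\qquad\text{and}\qquad\Delta_I(Q,g)=0\quad\text{for every $\{a,b\}$-window }I .
\end{equation}
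The sum $a+b$ plays the same role here as in the theorem of \cite{FinWil1965} on functions with two periods.

Let $T$ be the rotation of $[0,a+b)$ given by $Tx:=x+a$ for $x<b$ and $Tx:=x-b$ otherwise. The endpoints of any $\{a,b\}$-window form a pair $\{x,Tx\}$. Choose $x_{-1}\in(1,a+b)$ whose orbit $x_j:=T^{j+1}x_{-1}$ avoids $0$ and $1$, and hence also $b$. Then $x_0=x_{-1}-b\in(0,1)$. Every orbit of a rotation is recurrent, so there is $r\geq0$ such that $x_0,\ldots,x_r$ are distinct points of $(0,1)$ and $x_{r+1}\in(1,a+b)$.

Let $K_j:=[x_j,x_j+\eta]$. For small $\eta>0$, the intervals $K_0,\ldots,K_r$ are disjoint subsets of $(0,1)$, the intervals $K_{-1}$ and $K_{r+1}$ lie in $(1,a+b)$, and $T$ translates $K_j$ onto $K_{j+1}$ for $-1\leq j\leq r$. Thus there are two kinds of $\{a,b\}$-windows. A window of the first kind has no endpoint in $K_0\cup\ldots\cup K_r$. A window of the second kind has endpoints $x_j+t$ and $x_{j+1}+t$, where $0\leq j<r$ and $t\in[0,\eta]$.

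Let $Q_j(t):=Q(x_j+t)$, and let $\bar Q_j(t)$ be the mean of $Q$ between $x_j+t$ and $x_{j+1}+t$. The function $\bar Q_j$ is continuously differentiable, and $Q_{j+1}-\bar Q_j$ never vanishes. Given a continuous function $u_0$ on $[0,\eta]$, define $u_1,\ldots,u_r$ recursively by
\begin{equation}\label{eq:ode}
(Q_{j+1}-\bar Q_j)\,u_{j+1}-(Q_j-\bar Q_j)\,u_j=\bar Q_j'\,M_j,\qquad M_j(t):=\int_0^t(u_{j+1}-u_j).
\end{equation}
This is a linear differential equation for the primitive of $u_{j+1}$. It has a unique continuous solution $u_{j+1}$, which depends linearly on $u_j$. The requirements
\begin{equation}\label{eq:moments}
u_j(0)=u_j(\eta)=\int_0^\eta u_j=\int_0^\eta Q_ju_j=0,\qquad j=0,\ldots,r,
\end{equation}
are therefore finitely many linear conditions on $u_0$, and some $u_0\neq0$ satisfies them. Set $g(x_j+t):=u_j(t)$ for $0\leq j\leq r$ and $t\in[0,\eta]$, and $g:=0$ elsewhere.

By \eqref{eq:moments}, $g$ is continuous with zero integral, and $\int_Ig=\int_IQg=0$ for every window of the first kind. For a window of the second kind, put $N_j(t):=\int_0^t(Q_{j+1}u_{j+1}-Q_ju_j)$. Then \eqref{eq:moments} gives $\int_Ig=\pm M_j(t)$ and $\int_IQg=\pm N_j(t)$, both with the sign of $x_{j+1}-x_j$. Hence
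\[
\Delta_I(Q,g)=\pm|I|\,\big(N_j(t)-\bar Q_j(t)M_j(t)\big).
\]
The bracket vanishes at $t=0$, and its derivative vanishes by \eqref{eq:ode}. This proves \eqref{eq:kernel}.

Now let $Q$ be the standard normal quantile function, and let $\tilde g\neq0$ be any continuous function on $[0,1]$ with zero integral. After rescaling $g$, the function $1+g(u)\tilde g(v)$ is a positive continuous copula density. The corresponding standard normal variables $X$ and $Y$ are dependent. By \eqref{eq:ranktwo}, they are uncorrelated whenever $|I|\in\{a,b\}$, whatever the window $J$. The choice $(a,b)=(h,2h)$ covers all $h\in(1/3,1/2)$. The choice of $b$ close to $1$ covers any single length $a$.

We may also obtain $\tilde g$ from the same construction. Then, for any prescribed $a,a'\in(0,1)$, the correlation vanishes whenever $|I|=a$ or $|J|=a'$. Any two shapes, and any three of the four shapes in Theorem~\ref{th:main}, satisfy a condition of this form.
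\end{example}

\begin{example}[Short windows without full support]\label{ex:short}
Divide the unit square into a $4\times4$ grid, and let $(U,V)$ be uniform on the union of the cells
\[
(1,2),\quad(2,4),\quad(3,1),\quad(4,3).
\]
Each row and each column contains one of these cells, so the margins are uniform, and $U$ and $V$ are dependent. Any two of the cells are separated by a horizontal or vertical strip of width $1/4$. Hence a rectangle with sides at most $1/4$ meets at most one of them in a set of positive area. The conditional law is then uniform on a rectangle, so it has independent coordinates. Thus, for any continuous margins and any $H\subset(0,1/4]$, this copula gives dependent $H$-uncorrelated variables. In particular, this applies to $H=\{h,2h\}$ with $h\leq1/8$.
\end{example}

\begin{example}[Lengths in general position]\label{ex:generic}
Let $H=\{h_1,\ldots,h_r\}\subset(0,1)$. By an \emph{odd relation} we mean an identity $\sum_jk_jh_j=0$ with integer coefficients whose sum is odd. The set $\{h,2h\}$ has one, while for each $r$ almost every choice of $r$ lengths has none. We show that if $H$ has no odd relation, then
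\begin{equation}\label{eq:nobound}
\inf_{C\neq\Pi}\ \frac{\sup_A|\Cor_A[U,V]|}{\|C-\Pi\|}=0,
\end{equation}
where $A$ runs over the $H$-quantile sets. This holds even for copulas with smooth densities taking values in $[1/2,3/2]$.

For $\xi>0$, let $G(u):=(\sin\xi u-u\sin\xi)/\xi$, and consider the copula
\[
C_\xi(u,v):=uv+\tfrac14\,G(u)\,v(1-v).
\]
Its density takes values in $[1/2,3/2]$. Hence $\bP[A]$ and the conditional variances are bounded below by positive constants depending only on $H$. For a window $I$ with length $h$ and midpoint $z$, direct integration gives
\begin{equation}\label{eq:sine}
\Delta_I(\mathrm{id},G')=\frac{h\sin\xi z}{\xi}\Big(h\cos\frac{\xi h}2-\frac2\xi\sin\frac{\xi h}2\Big).
\end{equation}
By \eqref{eq:ranktwo}, there is a constant $K_H$ such that
\[
\sup_A|\Cor_A[U,V]|\leq\frac{K_H}{\xi}\Big(\max_j\Big|\cos\frac{\xi h_j}{2}\Big|+\frac1\xi\Big).
\]
On the other hand, evaluation at $(u,v)=(\pi/(2\xi),1/2)$ shows that $\|C_\xi-\Pi\|\geq1/(32\xi)$ for $\xi\geq\pi$.

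Kronecker's theorem describes the limit points of $(e^{i\xi h_1},\ldots,e^{i\xi h_r})$ as $\xi\to\infty$. They are exactly the points $w$ of the torus such that $\prod_jw_j^{k_j}=1$ for every integer relation $\sum_jk_jh_j=0$. If there is no odd relation, then $(-1,\ldots,-1)$ is such a point. Along a corresponding sequence $\xi\to\infty$, all the cosines above tend to zero, and \eqref{eq:nobound} follows.

Formula \eqref{eq:sine} also gives exact counterexamples, by the mechanism familiar from the two-radii theorems, see \cite{Zal1980}. Let $\theta_1<\theta_2<\ldots$ be the positive roots of $\tan\theta=\theta$. If $b/a=\theta_j/\theta_l$ and $\xi=2\theta_l/a$, then $U$ and $V$ are dependent and $\{a,b\}$-uncorrelated under $C_\xi$. Since $\theta_j/j\to\pi$, these ratios are dense in $(0,\infty)$. Thus an arbitrarily small change of the length $2h$ can destroy the characterisation in Theorem~\ref{th:main}.
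\end{example}

\begin{example}[Commensurable lengths in higher dimensions]\label{ex:multi}
Let $n\geq3$, and suppose that all elements of $H$ are integer multiples of some $d>0$. The function $g(u):=\sin\big(2\pi(u-1/2)/d\big)$ integrates to zero over $[0,1]$ and over every $H$-window. Hence
\[
c(u_1,\ldots,u_n):=1+\tfrac12\,g(u_1)g(u_2)g(u_3)
\]
is a smooth positive copula density, different from the product density. Given $i\neq j$, choose $l\in\{1,2,3\}\setminus\{i,j\}$. Integrating $u_l$ over an $H$-window removes the second term of $c$. Therefore $U_i$ and $U_j$ are conditionally independent on every $H$-quantile set. For any continuous margins, the resulting vector is $H$-uncorrelated but not independent.
\end{example}

\end{document}
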